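# Submodular selection with exact fair representation: a tight approximation in time singly exponential in the number of groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider maximizing a monotone submodular function when the solution must meet lower and upper quotas for $t$ intersecting groups. This problem contains diverse committee selection, and it underlies the parameterized algorithm of Thejaswi, Gadekar, Ordozgoiti and Osadnik for diversity-aware clustering. Known algorithms that meet the quotas exactly take time exponential in the solution size $k$ or doubly exponential in $t$.

We give a randomized $(1-1/e-\epsilon)$-approximation that violates no quota and runs in time $2^{\mathrm{poly}(t/\epsilon)}\,\mathrm{poly}(n)$, for every $k$. The ratio is optimal, and the running time is optimal up to the degree of the polynomial in the exponent. The result extends to any $t$ linear equations or inequalities with small integer coefficients. Its main ingredient is a rounding procedure that preserves a vector sum with probability one and is almost as good as independent rounding.

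## 1 Introduction

Suppose that a committee of $k$ people is to be chosen from $n$ candidates. Every voter $c$ has a utility $w(c,v)\ge 0$ for every candidate $v$ and is represented by the member she likes best. A committee $S$ is then worth
$$f(S)=\sum_c\max_{v\in S}w(c,v). \tag{1}$$
This is the Chamberlin–Courant objective, the maximization form of $k$-median, and it is monotone and submodular. The committee must also contain a prescribed number of people from each of $t$ groups. A candidate may belong to several groups.

Thejaswi et al. [1] study such requirements for $k$-median and $k$-means. They classify facilities into $2^t$ types according to group membership and enumerate the *constraint patterns*, which say how many facilities of each type are chosen. For each pattern, after guessing where the centers lie, they maximize a submodular function over a partition matroid. Celis et al. [4] use the same enumeration for committees.

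Enumerating the patterns costs $\min\{2^{tk},(k+1)^{2^t}\}$. Guessing each count only up to a factor $1+\epsilon$ makes the enumeration fixed-parameter tractable in $t$, but it remains doubly exponential. Feasibility, on the other hand, can be decided in time $2^{\mathrm{poly}(t)}\mathrm{poly}(n)$ [14]. We call such a running time *singly exponential*, and we ask whether it also suffices to find a good solution.

**Contributions.** We show that it does, with the best possible ratio.

**Approximation algorithms.**

- We give a singly exponential $(1-1/e-\epsilon)$-approximation for every monotone submodular function under $t$ linear constraints, all met exactly (Theorem 4.1). Neither the solution size nor the quotas appear in the exponential factor.
- We obtain the same ratio in quasi-polynomial time for a partition constraint combined with an equation in an abelian group of polynomial size (Theorem 6.1).

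**Exact rounding.**

- We show that a mixture of feasible solutions can be rounded almost independently, with no violation, once the solutions have equal sums on logarithmically many balanced blocks (Theorem 4.3).

Section 2 fixes notation and Section 3 describes the obstacles. Section 4 states the results, which are proved in Section 5 and extended in Section 6. Sections 7 and 8 discuss related work and open questions.

## 2 Preliminaries

**Notation.** Let $F$ be a set of $n$ facilities. Each $v\in F$ has a vector $\chi_v\in\{-\Delta,\dots,\Delta\}^t$, called its *type*, where $\Delta\ge1$ is an integer. Put $\chi(S)=\sum_{v\in S}\chi_v$. Let $\tau\le(2\Delta+1)^t$ be the number of types that occur, and $n_\gamma$ the number of facilities of type $\gamma$.

For a set function $g$ we write $g(e\mid X)=g(X+e)-g(X)$. Its multilinear extension is $\hat g(y)=\mathbb E\,g(R(y))$, where $R(y)$ contains each $e$ independently with probability $y_e$. The symbol $\mathrm{poly}(|I|)$ denotes a polynomial of absolute degree in the encoding length of the instance, including the length of oracle answers. Algorithms may draw uniform integers from a given range.

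**Definition 2.1 (Diversity-aware submodular maximization, Div-Submod).** We are given $F$, the types, vectors $r,u\in\mathbb Z^t$, and a value oracle for a nonnegative monotone submodular function $f$. A set $S\subseteq F$ is *feasible* if $r\le\chi(S)\le u$. The task is to find a feasible set of maximum value. This value is denoted $\mathrm{OPT}$.

Group quotas are the case $\chi_v\in\{0,1\}^t$, and the condition $|S|=k$ is one more coordinate. By subtracting $f(\emptyset)$ we may assume $f(\emptyset)=0$.

We use three known results.

**Fact 2.2 ([8]).** A submodular function given by a value oracle can be minimized in polynomial time.

**Fact 2.3 (Pipage rounding [6]).** Let $g$ be monotone submodular and let $y$ lie in the independence polytope of a matroid. In polynomial time one can sample an independent set $Z$ with $\mathbb E\,g(Z)\ge\hat g(y)$.

**Fact 2.4 (Proximity [7], with the zero objective).** Let $A$ be an integer matrix with $\tau$ columns whose subdeterminants have absolute value at most $D$. If $Ax\le b$ has an integer solution, then every real solution is within $\ell_\infty$-distance $\tau D$ of an integer solution.

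## 3 Hardness

Two standard reductions show what can be hoped for.

First, Div-Submod with $t=\Delta=1$ contains maximum $k$-coverage, for which the ratio $1-1/e+\epsilon$ is NP-hard [9]. No dependence on $t$ can therefore improve the ratio.

Second, feasibility with $\Delta=1$ contains set cover on $t-1$ elements. Hence any approximation in time $2^{t^{o(1)}}\mathrm{poly}(|I|)$ would solve every problem in NP in time $2^{L^{o(1)}}$ on inputs of length $L$.

The usual method of relaxing and rounding faces a further obstacle. It fails even over the convex hull of the feasible sets.

**Proposition 3.1.** For every $m$ there is an instance with $t=4$, $\Delta=m^3$ and $\mathrm{OPT}=1$ in which a convex combination $y$ of feasible sets has $\hat f(y)\ge(1-1/e)m$.

*Proof.* For each color $c\in[m]$, take $m$ ordinary facilities of type $(1,0,c,c^2)$ and one special facility of type $(0,1,-mc,-mc^2)$. Require $\chi(S)=(m,1,0,0)$, and let $f$ count the colors present.

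A feasible set consists of one special facility, say of color $c$, and $m$ ordinary facilities whose colors have mean $c$ and variance zero. So the feasible sets are the $m$ color classes. Their average has all coordinates $1/m$, and its multilinear value is $m\bigl(1-(1-1/m)^{m+1}\bigr)$. ∎

## 4 Our results

**Theorem 4.1.** For every $\epsilon\in(0,1)$ there is a randomized algorithm for Div-Submod with running time
$$\exp\Bigl(O\bigl(\epsilon^{-6}\,t^4\log^2(2t\Delta/\epsilon)\bigr)\Bigr)\cdot\mathrm{poly}(|I|).$$
It returns a feasible set $S$ whenever one exists, and otherwise reports infeasibility. In the first case, $f(S)\ge(1-1/e-\epsilon)\,\mathrm{OPT}$ with probability at least $2/3$.

Two special cases follow by substitution.

**Corollary 4.2.** For fixed $\epsilon$, the ratio $1-1/e-\epsilon$ is attainable with no violation:

1. for committees of any size under quotas on $t\ge 2$ intersecting groups, in time $2^{O(t^4\log^2t)}\mathrm{poly}(|I|)$;
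2. for polylogarithmically many packing, covering and equality constraints with polynomially bounded integer coefficients, in quasi-polynomial time.

The next theorem is how we get around Proposition 3.1. In that example the mixed solutions agree only on their total sum. The situation changes when they agree on the sums of several disjoint blocks, which we call rows.

**Theorem 4.3 (Exact rounding).** Let $N$ seats be partitioned into $Q$ rows, some possibly empty. Each seat $s$ has $K$ options, and option $j$ carries a label $\lambda_{s,j}$ in an abelian group. Assume that:

- for each row $q$, the sum $\sum_{s\in q}\lambda_{s,j}$ has the same value $\beta_q$ for all $j\in[K]$;
- sums of at most one label per seat take at most $M$ distinct values.

Then with $\mathrm{poly}(N,K,Q,M)$ operations one can sample $J\in[K]^N$ with the following properties.

(a) Always $\sum_s\lambda_{s,J_s}=\sum_q\beta_q$.

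(b) Each $J_s$ is uniform on $[K]$.

(c) Let $\varphi:[K]^N\to\mathbb R$ be such that changing the option of seat $s$ from $j$ to any other option lowers $\varphi$ by at most $a_{s,j}\ge0$. Suppose $\sum_{s\in q}a_{s,j}\le W$ for all $q$ and $j$. If $Q\ge\kappa^{-2}\ln M$ with $\kappa\in(0,1]$, and $J'$ is uniform on $[K]^N$, then
$$\mathbb E\,\varphi(J)\ \ge\ \mathbb E\,\varphi(J')-QW\kappa\ln(e/\kappa).$$

The number of rows needed depends only on $\ln M$ and the accuracy. It does not otherwise depend on the length of the rows or on $K$.

## 5 Algorithms

We divide the value of an optimal solution into shares, one per member, and treat its members in three ways.

- A few members have large shares. We guess their types and call them *pinned*.
- Within each type, the next $B$ members occupy *seats*, where $B$ is singly exponential. We distribute the seats randomly over $\mathrm{poly}(t,\log\Delta,1/\epsilon)$ rows and guess only the type sum of each row.
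- The remaining members form the *bulk*. Their shares are so small that we can afford the changes required by Fact 2.4.

Continuous greedy then finds a fractional solution consistent with the guesses, and Theorem 4.3 rounds the seats. That theorem requires that no row be too valuable, which we enforce by capping the objective.

### 5.1 Exact rounding

*Intuition.* One could choose an index $U_q\in[K]$ for each row and use it throughout the row. This gives the right sum, but seats in the same row are perfectly correlated. We instead fix one random seat and then redraw all the indices, remembering only the total that the unfixed seats must supply. This total carries at most $\ln M$ nats of information about $Q$ independent indices. A typical row is therefore almost fresh.

**Proof of Theorem 4.3.** Let $q(s)$ be the row of seat $s$. For a set $D$ of seats and $U\in[K]^Q$, put
$$\sigma_D(U)=\sum_{s\in D}\lambda_{s,U_{q(s)}}.$$
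Choose a uniformly random order $s_1,\dots,s_N$ of the seats and let $D_i=\{s_i,\dots,s_N\}$. Draw $U^1$ uniformly from $\Phi_1=[K]^Q$. For $i=1,\dots,N$, set $J_{s_i}=U^i_{q(s_i)}$ and draw $U^{i+1}$ uniformly from
$$\Phi_{i+1}=\{U:\ \sigma_{D_{i+1}}(U)=\sigma_{D_{i+1}}(U^i)\}.$$

To sample from $\Phi_{i+1}$, count by dynamic programming, for each $q$, the prefixes $(U_1,\dots,U_q)$ with each partial sum. Then sample backwards. The table has at most $(Q+1)M$ entries, each at most $K^Q$.

*Part (a).* We have
$$\lambda_{s_i,J_{s_i}}=\sigma_{D_i}(U^i)-\sigma_{D_{i+1}}(U^i)=\sigma_{D_i}(U^i)-\sigma_{D_{i+1}}(U^{i+1}).$$
The sum over $i$ telescopes to $\sigma_{D_1}(U^1)=\sum_q\beta_q$.

*Part (b).* Resampling uniformly within the classes of a fixed partition preserves the uniform distribution. So, conditioned on the order of the seats, every $U^i$ is uniform on $[K]^Q$.

*Part (c).* Let $\mathcal H_i=(s_1,\dots,s_{i-1},U^1,\dots,U^{i-1})$. This history determines $D_i$ and $\Phi_i$. Given $\mathcal H_i$, the seat $s_i$ is uniform on $D_i$, the vector $U^i$ is uniform on $\Phi_i$, and the two are independent.

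Let $\mu_q$ be the law of $U^i_q$ given $\mathcal H_i$, and let $\delta_q$ be its total variation distance from the uniform law. Write $H$ for entropy in nats. Pinsker's inequality and the subadditivity of entropy give
$$2\sum_q\delta_q^2\ \le\ \sum_q\bigl(\ln K-H(\mu_q)\bigr)\ \le\ \ln\frac{K^Q}{|\Phi_i|}.$$
For $i=1$ the right side is zero. For $i>1$, condition on the order of the seats. Since $U^{i-1}$ is then uniform, the expectation of the right side is the entropy of $\sigma_{D_i}(U^{i-1})$, which is at most $\ln M$. By Cauchy–Schwarz,
$$\mathbb E\sum_q\delta_q\le\sqrt{Q\ln M/2}\le\kappa Q. \tag{2}$$

Let $\Psi_i$ be the mean of $\varphi$ when $s_1,\dots,s_{i-1}$ keep their chosen options and the seats in $D_i$ receive independent uniform options. Then $\Psi_1=\mathbb E\,\varphi(J')$ and $\Psi_{N+1}=\varphi(J)$.

Fix $\mathcal H_i$. For $s\in D_i$, let $\psi_{s,j}$ be the same mean with seat $s$ also fixed, to option $j$. Put $d_{s,j}=\psi_{s,j}-\min_{j'}\psi_{s,j'}$. Then $0\le d_{s,j}\le a_{s,j}$ and
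$$\Psi_{i+1}-\Psi_i=d_{s_i,J_{s_i}}-\frac1K\sum_jd_{s_i,j}. \tag{3}$$
Averaging over the independent choices of $s_i$ and $U^i$ gives
$$\mathbb E[\Psi_{i+1}-\Psi_i\mid\mathcal H_i]=\frac1{|D_i|}\sum_q\sum_j\Bigl(\mu_q(j)-\frac1K\Bigr)\sum_{s\in D_i\cap q}d_{s,j}\ \ge\ -\frac W{|D_i|}\sum_q\delta_q,$$
because the innermost sum lies in $[0,W]$ for every $j$. By (2), the expected loss in step $i$ is at most $QW\kappa/|D_i|$.

By (3), the loss is also at most $\frac1K\sum_ja_{s_i,j}$. Unconditionally $s_i$ is uniform over all seats, so this has expectation at most $QW/N$. The total expected loss is therefore at most
$$QW\sum_{\ell=1}^N\min\Bigl\{\frac\kappa\ell,\frac1N\Bigr\}\le QW\int_0^N\min\Bigl\{\frac\kappa x,\frac1N\Bigr\}\,dx=QW\kappa\ln(e/\kappa).\qquad∎$$

### 5.2 Guessing row sums

Set
$$\rho=\tau(t\Delta)^t,\qquad B=\lceil\tau\rho/\epsilon\rceil,\qquad M=(2\tau B\Delta+1)^t,\qquad Q=\lceil\epsilon^{-6}\ln M\rceil .$$
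Let $\mathcal B=\{-\tau B\Delta,\dots,\tau B\Delta\}^t$, a box with $M$ points. The algorithm enumerates three things.

**A scale.** This is a number $\Lambda>0$, meant to be an upper estimate of $\mathrm{OPT}$. Put $W=\Lambda/(\epsilon Q)$ and $\alpha=\epsilon\Lambda/n$. Note that $W\le\Lambda$.

**Pinned counts.** These are integers $0\le h_\gamma\le n_\gamma$ with $\sum_\gamma h_\gamma\le Q$. Given them, we create $c_\gamma=\min\{B,n_\gamma-h_\gamma\}$ seats of type $\gamma$ and put $m_\gamma=n_\gamma-h_\gamma-c_\gamma$. Each seat is assigned independently and uniformly to one of $Q$ rows. There are at most $\tau B$ seats, so the types of any set of seats sum to a point of $\mathcal B$.

**Row sums.** These are vectors $\beta_1,\dots,\beta_Q\in\mathcal B$, enumerated after the rows have been drawn.

We now define a new ground set $E$ of *items*. Each item $e$ names a facility $\mathrm{fac}(e)$, has the type of that facility, and has a *cap* $a(e)\in[0,\Lambda]$. The items are:

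- a pinned item with cap $\Lambda$ for each facility;
- a bulk item with cap $\Lambda/B$ for each facility;
- a seat item $(s,v,a)$ with cap $a$, for each seat $s$, each facility $v$ of the type of $s$, and each multiple $a$ of $\alpha$ in $[0,W]$.

There are at most $n$ seats, so $|E|=O(n^3/\epsilon)$.

A *configuration* of row $q$ is a set of items for the seats of that row, at most one per seat, whose types sum to $\beta_q$ and whose caps sum to at most $W$. Different items may name the same facility.

Let $P_0$ be the polytope of $[0,1]$-valued vectors on the pinned and bulk items that satisfy two conditions. First, the pinned items of type $\gamma$ have total mass at most $h_\gamma$. Second, the total masses $z_\gamma$ of the bulk items of each type satisfy
$$0\le z_\gamma\le m_\gamma\ \text{ for all }\gamma,\qquad r\le\sum_\gamma(h_\gamma+z_\gamma)\gamma+\sum_q\beta_q\le u. \tag{4}$$
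Let $P\subseteq[0,1]^E$ be the product of $P_0$ with the convex hulls of the configurations of the $Q$ rows.

We can test $P$ for emptiness, and maximize a linear function over it, in time $\mathrm{poly}(|I|,M,1/\epsilon)$. For $P_0$ this is linear programming. For a row it is a dynamic program over its seats that records the sum of the types and the sum of the caps. On each row, the maximizer returned is the indicator vector of a configuration.

### 5.3 A capped objective

For $X\subseteq E$ define
$$g(X)=\min_{Y\subseteq X}\bigl\{f(\mathrm{fac}(Y))+a(X\setminus Y)\bigr\},$$
where $a(\cdot)$ sums caps. This is the classical convolution of a submodular function with a modular one [19].

**Lemma 5.1.** The function $g$ is monotone submodular, has $g(\emptyset)=0$, and can be evaluated in polynomial time. Moreover, $g(X)\le f(\mathrm{fac}(X))$ and $g(e\mid X)\le a(e)$.

*Proof.* The function $f\circ\mathrm{fac}$ is monotone submodular, so Fact 2.2 evaluates $g$. Let $Y$ and $Y'$ attain the minima for $X$ and $X'$.

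- Using $Y\cup Y'$ for $X\cup X'$ and $Y\cap Y'$ for $X\cap X'$ proves submodularity, since the total of the cap terms is unchanged.
- If $X\subseteq X'$, using $Y'\cap X$ for $X$ proves monotonicity.
- Using $X$ for $X$, and $Y$ for $X+e$, proves the last two inequalities. ∎

**Lemma 5.2.** Suppose the instance is feasible and $\Lambda\ge\mathrm{OPT}$. There are pinned counts with the following property. For every assignment of seats to rows there are row sums and a set $X^*\subseteq E$ with $\mathbf 1_{X^*}\in P$. With probability at least $1/2$ over the assignment,
$$g(X^*)\ge\mathrm{OPT}-2\epsilon\Lambda.$$

*Proof.* Order an optimal solution $O$ arbitrarily, and let the *share* $p_o$ be the marginal value of $o$ over its predecessors. The shares sum to $\mathrm{OPT}$. Submodularity gives $f(A)\ge\sum_{o\in A}p_o$ for every $A\subseteq O$. Hence, if the items of $X$ name distinct members of $O$,
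$$g(X)\ge\sum_{e\in X}\min\{a(e),\,p_{\mathrm{fac}(e)}\}. \tag{5}$$

Pin the members with share greater than $\Lambda/Q$. There are fewer than $Q$ of them, and they define $h$.

Within each type, put the other members into the seats in nonincreasing order of share, until the members or the seats run out. Do this independently of the assignment to rows.

The leftover members form the bulk, and at most $m_\gamma$ of them have type $\gamma$. A leftover member is preceded by $B$ seated members of its type, so its share is at most $\Lambda/B$.

Let $\beta_q$ be the type sum, and $L_q$ the total share, of the members seated in row $q$. Represent pinned and bulk members by their pinned and bulk items. Represent a member $o$ seated in row $q$ by the seat item whose cap is $p_o\min\{1,W/L_q\}$, rounded down to a multiple of $\alpha$. The cap is zero if $L_q=0$. Call the resulting set $X^*$.

Each row of $X^*$ is a configuration. Condition (4) holds because $O$ is feasible. So $\mathbf 1_{X^*}\in P$, and (5) gives
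$$g(X^*)\ge\mathrm{OPT}-n\alpha-\sum_q(L_q-W)_+ .$$

With sums taken over seated members,
$$\mathbb E\sum_qL_q^2=\sum_op_o^2+\frac1Q\sum_{o\ne o'}p_op_{o'}\le\frac{2\Lambda^2}Q.$$
Since $(L-W)_+\le L^2/(4W)$, the expectation of $\sum_q(L_q-W)_+$ is at most $\Lambda^2/(2QW)=\epsilon\Lambda/2$. Markov's inequality and $n\alpha=\epsilon\Lambda$ finish the proof. ∎

The next lemma is the continuous greedy algorithm of Calinescu et al. [6]. We include the short argument because $P$ is not downward closed and we need the explicit decomposition.

**Lemma 5.3.** Suppose $P\ne\emptyset$, and let $K=\lceil|E|^2/\epsilon\rceil$. With $K$ linear maximizations over $P$ and polynomial additional work we can compute $y=\frac1K\sum_{j=1}^Ky^j$, where the $y^j$ are the maximizers returned. With probability at least $1/2$, every $X^*$ with $\mathbf 1_{X^*}\in P$ satisfies
$$\hat g(y)\ge(1-1/e)\,g(X^*)-3\epsilon\Lambda.$$

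*Proof.* Start at $y=0$. In step $j$, estimate every coordinate of $\nabla\hat g(y)$ within $\epsilon\Lambda/|E|$. Let $y^j$ maximize the estimated gradient over $P$, and add $y^j/K$ to $y$. Marginal values lie in $[0,\Lambda]$, so by Hoeffding's inequality polynomially many samples make all the estimates accurate with probability at least $1/2$.

Monotonicity and submodularity give $\langle\mathbf 1_{X^*},\nabla\hat g(y)\rangle\ge g(X^*)-\hat g(y)$. The estimation errors cost at most $2\epsilon\Lambda$ in this inner product. All second derivatives of $\hat g$ lie in $[-\Lambda,0]$, so the second-order error of a step is at most $|E|^2\Lambda/K^2\le\epsilon\Lambda/K$.

Each step therefore increases $\hat g$ by at least $\frac1K\bigl(g(X^*)-3\epsilon\Lambda-\hat g(y)\bigr)$. After $K$ steps,
$$\hat g(y)\ge\bigl(1-(1-1/K)^K\bigr)\bigl(g(X^*)-3\epsilon\Lambda\bigr),$$
which implies the claim. ∎

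### 5.4 The approximation algorithm

**Algorithm 1.** Let $\Lambda$ range over $1$ and the positive numbers $2^if(\{v\})$ with $v\in F$ and $0\le i\le\lceil\log_2n\rceil$. For each $\Lambda$ and each $h$, draw the rows. For each $\beta$ with $P\ne\emptyset$, do the following.

1. Compute $y=\frac1K\sum_jy^j$ by Lemma 5.3. Let $z_\gamma$ be its bulk masses.
2. Find an integer solution $x$ of (4) with $\|x-z\|_\infty\le\rho$. If there is none, abandon this guess. For each $\gamma$ with $x_\gamma<z_\gamma$, multiply the bulk coordinates of type $\gamma$ by $x_\gamma/z_\gamma$. Call the result $y'$, and let $y'_0$ be its restriction to the pinned and bulk items.
3. Let option $j$ of seat $s$ be the item that $y^j$ places there, labeled by its type. If $y^j$ leaves the seat empty, the option is empty and has label $0$. Sample $J$ by Theorem 4.3, and let $X(J)$ be the set of chosen items.
4. Round $y'_0$ to a set $Z$ by Fact 2.3, for the function $g(X(J)\cup\cdot)$. Use the partition matroid that allows $h_\gamma$ pinned items and $x_\gamma$ bulk items of each type $\gamma$.
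5. Let $k_\gamma$ be $h_\gamma+x_\gamma$ plus the number of items of type $\gamma$ in $X(J)$. Extend $\mathrm{fac}(X(J)\cup Z)$ arbitrarily to a set $S$ with exactly $k_\gamma$ facilities of each type $\gamma$.

Return the best set produced. If none is produced, report infeasibility.

**Lemma 5.4.** Every set produced is feasible. For the guesses of Lemma 5.2, a set $S$ is always produced. Conditioned on the rows and on the outcome of Step 1, it satisfies
$$\mathbb E f(S)\ge\hat g(y)-4\epsilon\Lambda.$$

*Proof.* *Feasibility.* The items of $X(J)\cup Z$ name at most $k_\gamma$ facilities of type $\gamma$. Also $k_\gamma\le h_\gamma+m_\gamma+c_\gamma=n_\gamma$. So Step 5 is possible.

Each $y^j$ is a configuration on every row, and all sums of seat labels lie in $\mathcal B$. Thus Theorem 4.3 applies, and part (a) gives
$$\chi(S)=\sum_\gamma(h_\gamma+x_\gamma)\gamma+\sum_q\beta_q.$$
This lies between $r$ and $u$, since $x$ satisfies (4).

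*The bulk.* For the guesses of Lemma 5.2, the bulk counts of $X^*$ are an integer solution of (4). Up to sign, the rows of this system are unit vectors and $t$ vectors with entries of absolute value at most $\Delta$. Its subdeterminants are therefore at most $t!\,\Delta^t\le(t\Delta)^t$ in absolute value. By Fact 2.4, Step 2 succeeds.

Step 2 removes at most $\tau\rho$ units of bulk mass. By Lemma 5.1, each partial derivative of $\hat g$ in a bulk coordinate is at most $\Lambda/B$. Hence
$$\hat g(y')\ge\hat g(y)-\epsilon\Lambda. \tag{6}$$

*The seats.* For a choice of options $J$, define $\varphi(J)=\mathbb E\,g\bigl(X(J)\cup R(y'_0)\bigr)$, with the expectation over $R(y'_0)$ only.

Under a uniform $J'$, each seat independently draws at most one item, and draws item $e$ with probability $y'_e$. Given any set $A$ of other items, this draw adds exactly $\sum_ey'_e\,g(e\mid A)$ in expectation. By submodularity, sampling the items of that seat independently adds no more. Making this comparison one seat at a time gives
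$$\mathbb E\,\varphi(J')\ge\hat g(y'). \tag{7}$$

Let $a_{s,j}$ be the cap of option $j$ at seat $s$, or zero if the option is empty. By Lemma 5.1, replacing that option lowers $\varphi$ by at most $a_{s,j}$. These numbers sum to at most $W$ along each row, for each $j$. Theorem 4.3(c), with $\kappa=\epsilon^3$ and $QW=\Lambda/\epsilon$, gives
$$\mathbb E\,\varphi(J)\ge\mathbb E\,\varphi(J')-\epsilon^2\bigl(1+3\ln(1/\epsilon)\bigr)\Lambda\ge\mathbb E\,\varphi(J')-3\epsilon\Lambda. \tag{8}$$

Finally, $f(S)\ge g(X(J)\cup Z)$ by Lemma 5.1 and monotonicity. Given $J$, Fact 2.3 shows that the right side has expectation at least $\varphi(J)$. Combining this with (6), (7) and (8) proves the lemma. ∎

**Proof of Theorem 4.1.** If the instance is infeasible, no set is produced. If $\mathrm{OPT}=0$, the scale $\Lambda=1$ yields a feasible set, which is optimal.

Otherwise, let $v$ be a member of an optimal solution with the largest singleton value. Then $f(\{v\})\le\mathrm{OPT}\le nf(\{v\})$, so some enumerated scale satisfies $\mathrm{OPT}\le\Lambda\le2\,\mathrm{OPT}$. For this scale and the guesses of Lemma 5.2, a feasible set $S$ is always produced.

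With probability at least $1/4$, the bounds of Lemmas 5.2 and 5.3 both hold. In that case Lemma 5.4 gives
$$\mathbb Ef(S)\ge(1-1/e)\,\mathrm{OPT}-9\epsilon\Lambda\ge(1-1/e-18\epsilon)\,\mathrm{OPT}.$$
Since $f(S)\le\mathrm{OPT}$ always, $f(S)\ge(1-1/e-19\epsilon)\,\mathrm{OPT}$ with conditional probability at least $\epsilon$. We run the algorithm $O(1/\epsilon)$ times, keep the best set, and replace $\epsilon$ by $\epsilon/19$.

**Running time.** There are $O(n\log(2n))$ scales, at most $(\tau+1)^Q\le M^Q$ choices of $h$, and $M^Q$ choices of $\beta$.

Step 2 is a dynamic program over the types that records the partial sum of the vectors $(x_\gamma-\lfloor z_\gamma\rfloor)\gamma$. This sum stays in $\mathcal B$, because $|x_\gamma-\lfloor z_\gamma\rfloor|\le\rho\le B$. Hence every step takes time $\mathrm{poly}(|I|,M,1/\epsilon)$.

The total is
$$M^{O(Q)}\,\mathrm{poly}(|I|)=\exp\bigl(O(\epsilon^{-6}\ln^2M)\bigr)\,\mathrm{poly}(|I|),$$
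and $\ln M=O\bigl(t^2\log(2t\Delta/\epsilon)\bigr)$. ∎

## 6 Partition constraints and congruences

In the submodular problems solved in [1], one facility must be chosen from each of $k$ parts. Our method can impose such a partition together with an equation in any finite abelian group.

**Theorem 6.1.** Let $F$ be partitioned into $k$ parts. Let every facility have a label in a nontrivial finite abelian group $\Gamma$, given as a product of cyclic groups. Consider the sets that contain exactly one facility of each part and have a prescribed label sum. Over these sets, a nonnegative monotone submodular function can be maximized within a factor $1-1/e-\epsilon$, with probability at least $2/3$, in time
$$(k|\Gamma|)^{O(\epsilon^{-6}\log|\Gamma|)}\,\mathrm{poly}(|I|).$$

*Proof.* Take $M=|\Gamma|+1$, and define $Q$, $\Lambda$, $W$ and $\alpha$ as before. There is no bulk.

Guess the fewer than $Q$ parts whose optimal member has share greater than $\Lambda/Q$, together with the labels of those members. In such a part, each facility with the guessed label becomes a pinned item, and $P_0$ allows the part total mass at most one.

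Every other part is a seat, with one item for each of its facilities and each allowed cap. A configuration must now fill every seat of its row. Enumerate the row sums in $\Gamma$ which, together with the pinned labels, add up to the target. There are at most $(k|\Gamma|+1)^Q|\Gamma|^Q$ guesses per scale.

Lemmas 5.1–5.3 hold with the same proofs. Run Steps 1, 3 and 4 with $y'=y$, allowing one pinned item per pinned part. If Step 4 leaves a pinned part empty, add any facility of that part with the guessed label.

The output meets each part exactly once, and Theorem 4.3(a) gives the prescribed sum. Inequalities (7) and (8) are unchanged, so the value bound follows as in Theorem 4.1. ∎

## 7 Related work

**Diversity-aware clustering.** The clustering problem was introduced in [2]. The algorithms of [1] and of its extension [3] combine pattern enumeration with the reduction of Cohen-Addad et al. [21] from clustering to submodular maximization. For $k$-median without quotas, a recent preprint obtains the ratio $1+2/e+\epsilon$ in polynomial time [20]. A doubly exponential dependence on the number of intersecting groups also appears in recent work on max-min diversification [15].

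**Submodular maximization.** Celis et al. [4] obtain the ratio $1-1/e$ for disjoint groups and for a constant number of groups. In the general case they allow the quotas to be violated. Bredereck et al. [5] study diverse committees parameterized by the number of groups.

Kulik et al. [10] achieve $1-1/e-\epsilon$ for a constant number of packing constraints. Mizrachi et al. [11] add covering constraints, which are met up to a factor $1-\epsilon$. Both allow coefficients written in binary, for which even a single equation is NP-hard to satisfy.

Inamdar [12] achieves $1-1/e-\epsilon$ for matroid intersections and exact fairness constraints, in time exponential in $k$. Chekuri et al. [13] show, under complexity assumptions, that common bases of two matroids admit no constant ratio. So an efficient feasibility test does not by itself yield a good approximation. For linear objectives under the constraints of Definition 2.1, Eisenbrand and Weismantel [14] give an exact algorithm with running time $(2t\Delta)^{O(t^2)}\mathrm{poly}(|I|)$.

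**Techniques.** Continuous greedy, pipage rounding, convolution and proximity are used as they appear in [6, 7, 19]. Drawing a conditionally independent copy is a familiar device in information theory [18]. Spreading a small amount of information over many independent coordinates is the idea behind parallel repetition [16], and a related argument drives correlation rounding [17]. To our knowledge, the telescoping procedure of Theorem 4.3 and its use to enforce exact constraints are new.

## 8 Conclusions & future work

Exact quotas on intersecting groups cost nothing in the approximation ratio of monotone submodular maximization. Their cost in running time is a factor singly exponential in the number of groups. It is enough to guess polynomially many row sums in place of an entire constraint pattern. The algorithm is theoretical, and we have not optimized the exponents of $t$ or $1/\epsilon$.

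Two questions remain. The first is whether the dependence on $|\Gamma|$ in Theorem 6.1 can be made polynomial. The second concerns minimization. Our guarantee is multiplicative for utilities such as (1), and it does not imply a multiplicative guarantee for the $k$-median cost. We do not know whether Theorem 4.3 can be combined with the methods of [20] to give the ratio $1+2/e+\epsilon$ for that cost in time $2^{\mathrm{poly}(t)}\mathrm{poly}(n)$.
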